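# A short proof of the geometric characterization of strong duality in quadratic programming with linear equality constraints and one quadratic inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of a quadratic function subject to linear equations and one quadratic inequality, with finite optimal value. Flores-Bazán and Cárcamo showed that exactly one of six situations occurs, and determined in each of them the image cone and the set of Lagrange multipliers. We give a short self-contained proof of their theorem, which assumes neither convexity nor the Slater condition. The six situations are the possible positions of two numbers $\bar s\le\bar r$ in $[-\infty,0]$, and the inequality between these numbers comes from the sign of the leading coefficient of a polynomial in one variable. We use no theorem of the alternative, convexity of a joint range, homogenization or separation theorem.

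**Key words.** Strong duality, Nonconvex quadratic programming, Lagrange multipliers, S-lemma.

**Mathematics subject classification.** Primary: 90C20, 90C26, 90C46.

## 1 Introduction

Let $f,g:\mathbb R^n\to\mathbb R$ be quadratic functions, possibly nonconvex and nonhomogeneous, and let $C\doteq\{x\in\mathbb R^n: Hx=d\}$, where $H\in\mathbb R^{m\times n}$ and $d\in\mathbb R^m$. We study the problem

$$\mu\doteq\inf\{f(x):\ g(x)\le 0,\ x\in C\} \tag{1}$$

together with its Lagrangian dual

$$\nu\doteq\sup_{\lambda\ge0}\ \inf_{x\in C}\,[f(x)+\lambda g(x)]. \tag{2}$$

One always has $\nu\le\mu$. *Strong duality* means that $\nu=\mu$ and the supremum in (2) is attained. Throughout, $\mu$ is assumed to be finite.

The main theorem of Flores-Bazán and Cárcamo [2, Theorem 3.5] sorts these problems into six classes. For each class it gives a planar cone generated by the values of $(f-\mu,g)$, along with all the multipliers. The proof in [2] starts from the alternative theorem of Jeyakumar, Lee and Li [6], a nonhomogeneous form of Yuan's lemma [12]. A result on planar cones turns this into a relaxed version of the convexity theorem of Dines [1]. The cone is then split into pieces, as in [3], and the cases are examined with the help of figures.

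Other results can replace the first steps. The S-lemma of Yakubovich [11] has proofs through Dines' theorem, through rank-one decompositions and through Yuan's lemma; see the survey [9]. Tuy and Tuan [10] obtain it from a topological minimax theorem. One may also start from the convexity of $(f,g)(C)+\mathbb R^2_+$. Flores-Bazán and Opazo [4] prove this convexity through an analysis of the joint range which begins with the image of a line. The recent proof in [5, Section 4] reduces to a line and then treats six cases, one of them by the alternative theorem.

Our proof dispenses with all of these results. We compute the cone and the multipliers for *arbitrary* functions, in terms of two slopes $\bar r$ and $\bar s$, by solving linear inequalities in one unknown. The quadratic structure is needed only to show that $\bar s\le\bar r$. This follows from Lemma 3.1, whose proof takes a few lines and involves no computation or case distinction. The relaxed Dines theorem and the S-lemma then come out as consequences.

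Several ingredients are borrowed. The slopes are those of [2, 3], extended to the degenerate cases. Placing a multiplier between a supremum and an infimum of quotients is the classical device of the Hahn–Banach theorem, and restriction to a line is used in [4, 5]. Connectedness underlies the minimax approach of [10]. The closest relative of Lemma 3.1 is due to Nguyen and Sheu [7]. Using canonical forms, they show that the zero set of a quadratic function can separate a strict sublevel set of another only if the former function is affine. In the proof of [8, Theorem 4.1] they split a sublevel set according to the signs of two quadratic functions, as we do. What we contribute is the direct argument for Lemma 3.1 and the passage from it to the full classification. The results recovered are known.

Section 2 fixes the notation and treats arbitrary functions. Section 3 deals with quadratic functions and contains the main theorem and its consequences.

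## 2 Notation and the case of arbitrary functions

In this section $C$ is any set and $f,g:C\to\mathbb R$ are any functions for which $\mu$ in (1) is finite. Thus $K\doteq\{x\in C: g(x)\le0\}$ is nonempty, and $h\doteq f-\mu$ satisfies

$$x\in C,\ g(x)\le0\ \Longrightarrow\ h(x)\ge0. \tag{3}$$

We call $(\gamma,\lambda)\in\mathbb R^2_+\setminus\{(0,0)\}$ a *multiplier* if

$$\gamma(f(x)-\mu)+\lambda g(x)\ge0\quad\forall\,x\in C.$$

Write $F\doteq(f,g)$, $\mathbb R^2_{++}\doteq\operatorname{int}\mathbb R^2_+$, $\operatorname{cone}_+(A)\doteq\bigcup_{t>0}tA$ and $\operatorname{cone}(A)\doteq\operatorname{cone}_+(A)\cup\{0\}$. The *image cone* is

$$Z\doteq\operatorname{cone}_+\big(F(C)-\mu(1,0)+\mathbb R^2_{++}\big).$$

In other words, $(u,v)\in Z$ if and only if there are $x\in C$ and $t>0$ with

$$t\,h(x)<u,\qquad t\,g(x)<v. \tag{4}$$

Put

$$S_f^-\doteq\{x\in C: h(x)<0\},\qquad S_g^-\doteq\{x\in C: g(x)<0\}.$$

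By (3), $g$ is positive on $S_f^-$, and $S_g^-$ is the disjoint union of

$$M\doteq\{x\in S_g^-: h(x)=0\}\quad\text{and}\quad N\doteq\{x\in S_g^-: h(x)>0\}.$$

In the notation of [2], these four sets are $S_f^-(\mu)$, $S_g^-(0)$, $\operatorname{argmin}_Kf\cap S_g^-(0)$ and $S_f^+(\mu)\cap S_g^-(0)$.

Define the slope $\sigma\doteq g/h$ on $S_f^-\cup N$, where it is negative, and set $\sigma\doteq-\infty$ on $M$. As in [2], let

$$r\doteq\inf_N\sigma\quad(\text{if }N\ne\emptyset),\qquad s\doteq\sup_{S_f^-}\sigma\quad(\text{if }S_f^-\neq\emptyset).$$

We shall work with the following variants, which are always defined and lie in $[-\infty,0]$:

$$\bar r\doteq\begin{cases}-\infty&\text{if }M\ne\emptyset,\\ r&\text{if }M=\emptyset\ne N,\\ 0&\text{if }M=N=\emptyset,\end{cases}\qquad\quad \bar s\doteq\begin{cases}-\infty&\text{if }S_f^-=\emptyset,\\ s&\text{if }S_f^-\ne\emptyset.\end{cases} \tag{5}$$

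If $S_g^-\neq\emptyset$, then $\bar r=\inf_{S_g^-}\sigma<0$. Also, $\bar s>-\infty$ if and only if $S_f^-\ne\emptyset$. We agree that $-\gamma/0=-\infty$ for $\gamma>0$.

**Proposition 2.1.** *Let $\mu$ be finite, $(\gamma,\lambda)\in\mathbb R^2_+\setminus\{(0,0)\}$ and $L\doteq\gamma h+\lambda g$. Then*

(a) *$L\ge0$ on $S_f^-$ if and only if $\bar s\le-\gamma/\lambda$;*

(b) *$L\ge0$ on $S_g^-$ if and only if $-\gamma/\lambda\le\bar r$.*

*Consequently, $(\gamma,\lambda)$ is a multiplier if and only if*

$$\bar s\le-\gamma/\lambda\le\bar r. \tag{6}$$

*Proof.* If $\lambda=0$, both sides of (a) say that $S_f^-=\emptyset$, and both sides of (b) are true.

Let $\lambda>0$. Dividing by $\lambda h(x)$ turns $L(x)\ge0$ into $\sigma(x)\le-\gamma/\lambda$ for $x\in S_f^-$, and into $\sigma(x)\ge-\gamma/\lambda$ for $x\in N$. For $x\in M$, both $L(x)\ge0$ and $\sigma(x)\ge-\gamma/\lambda$ fail. Taking the supremum and the infimum gives (a) and (b); when the set in question is empty, both sides hold.

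Finally, outside $S_f^-\cup S_g^-$ we have $h\ge0$ and $g\ge0$, hence $L\ge0$. □

**Proposition 2.2.** *Let $\mu$ be finite and $(u,v)\in\mathbb R^2$.*

(a) *If $u\le0$, then $(u,v)\in Z$ if and only if $\bar s>-\infty$ and $v>\bar su$.*

(b) *If $u>0$, then $(u,v)\in Z$ if and only if $v>\bar ru$.*

*Proof.* (a): Here (4) forces $x\in S_f^-$. For such $x$ it reads $u/h(x)<t<v/g(x)$, where $u/h(x)\ge0$. So it has a solution $t>0$ exactly when $v>\sigma(x)u$. Some $x\in S_f^-$ has this property if and only if $S_f^-\ne\emptyset$ and $v>su$.

(b): If $v>0$, then $v>\bar ru$, and (4) holds for any $x\in C$ and small $t>0$. If $v\le0$, then (4) forces $x\in S_g^-$. For such $x$ it reads $v/g(x)<t<u/h(x)$, where $v/g(x)\ge0$ and the upper bound is $+\infty$ on $M$. Again it has a solution $t>0$ exactly when $v>\sigma(x)u$. Some $x\in S_g^-$ has this property if and only if $v>\bar ru$; when $S_g^-=\emptyset$, both statements are false. □

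## 3 The quadratic case with linear equality constraints

We return to quadratic $f,g$ and $C=\{x\in\mathbb R^n:Hx=d\}$. The next lemma is the only fact about quadratic functions that we need.

**Lemma 3.1.** *Let $p,q$ be real polynomials in $t$ of degree at most two which are never both negative at the same $t\in\mathbb R$. Then $p+q\ge0$ on $\{p<0\}$, or $p+q\ge0$ on $\{q<0\}$.*

*Proof.* The set $U\doteq\{p+q<0\}$ is the disjoint union of the open sets $U_p\doteq U\cap\{p<0\}$ and $U_q\doteq U\cap\{q<0\}$. Suppose both are nonempty. Then $U$ is disconnected, so $p+q$ is not convex. Hence the coefficient of $t^2$ in $p+q$ is negative, and $U$ consists of two half-lines. Being connected, these half-lines are $U_p$ and $U_q$. Now $q\ge0$ on $U_p$ and $p\ge0$ on $U_q$. Therefore the coefficients of $t^2$ in $p$ and in $q$ are both nonnegative, a contradiction. □

**Proposition 3.2.** *Let $f,g$ be quadratic, $C=\{x:Hx=d\}$ and $\mu$ finite. Then $\bar s\le\bar r$.*

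*Proof.* Otherwise, choose $\gamma>0$ with $\bar r<-\gamma<\bar s$. By Proposition 2.1, $\gamma h+g$ is negative at some $x\in S_f^-$ and at some $y\in S_g^-$. The line through $x$ and $y$ lies in $C$, so by (3) the polynomials

$$p(t)\doteq\gamma\,h(x+t(y-x)),\qquad q(t)\doteq g(x+t(y-x))$$

are never both negative. But $p$ and $p+q$ are negative at $t=0$, while $q$ and $p+q$ are negative at $t=1$. This contradicts Lemma 3.1. □

We can now prove the main theorem.

**Theorem 3.3.** ([2, Theorem 3.5]) *Let $f,g$ be quadratic, $C=\{x:Hx=d\}$ and $\mu$ finite. Exactly one of the six hypotheses below is satisfied, and the conclusions in its row hold. The last column characterizes the multipliers among the pairs $(\gamma,\lambda)\in\mathbb R^2_+\setminus\{(0,0)\}$.*

| | Hypothesis | Then | $(u,v)\in Z$ iff | Multiplier iff |
|---|---|---|---|---|
| (a1) | $M\ne\emptyset$, or [$N\ne\emptyset$ and $r=-\infty$] | $S_f^-=\emptyset$ | $u>0$ | $\gamma>0,\ \lambda=0$ |
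| (a2) | $M=N=S_f^-=\emptyset$ | | $u>0,\ v>0$ | always |
| (a3) | $N\ne\emptyset$, $-\infty<r<0$, $S_f^-\ne\emptyset$ | $M=\emptyset$, $s\le r$ | $v>ru,\ v>su$ | $\gamma>0,\ -\gamma/s\le\lambda\le-\gamma/r$ |
| (a4) | $N=\emptyset$, $S_f^-\ne\emptyset$, $-\infty<s<0$ | $M=\emptyset$ | $v>su,\ v>0$ | $\lambda>0,\ \lambda\ge-\gamma/s$ |
| (a5) | $M=\emptyset$, $N\ne\emptyset$, $-\infty<r<0$, $S_f^-=\emptyset$ | | $v>ru,\ u>0$ | $\gamma>0,\ 0\le\lambda\le-\gamma/r$ |
| (a6) | $S_f^-\ne\emptyset$, $s=0$ | $M=\emptyset$ | $v>0$ | $\gamma=0,\ \lambda>0$ |

*Proof.* By Proposition 3.2, $\bar r=-\infty$ implies $S_f^-=\emptyset$. In particular, $S_f^-\ne\emptyset$ implies $M=\emptyset$. Together with (5) and $\bar s\le\bar r$, this gives the column "Then". It also shows that the six hypotheses are equivalent to

$$\begin{array}{lll}
\text{(a1)}\ \ \bar s=\bar r=-\infty; & \text{(a2)}\ \ \bar s=-\infty,\ \bar r=0; & \text{(a3)}\ \ -\infty<\bar s\le\bar r<0;\\[2pt]
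\text{(a4)}\ \ -\infty<\bar s<\bar r=0;\quad & \text{(a5)}\ \ \bar s=-\infty<\bar r<0;\quad & \text{(a6)}\ \ \bar s=\bar r=0.
\end{array}$$

Every pair $\bar s\le\bar r$ in $[-\infty,0]$ satisfies exactly one of these conditions.

When $\bar s>-\infty$, the larger of $\bar ru$ and $\bar su$ is $\bar ru$ for $u>0$ and $\bar su$ for $u\le0$. Hence Proposition 2.2 gives

$$Z=\begin{cases}\{(u,v):\ v>\bar ru,\ u>0\}&\text{if }\bar s=-\infty,\\ \{(u,v):\ v>\bar ru,\ v>\bar su\}&\text{if }\bar s>-\infty.\end{cases} \tag{7}$$

In cases (a1) to (a6), the pair $(\bar s,\bar r)$ equals, respectively,

$$(-\infty,-\infty),\quad(-\infty,0),\quad(s,r),\quad(s,0),\quad(-\infty,r),\quad(0,0).$$

Substituting these values in (7) and (6) yields the last two columns. □

**Example 3.4.** All six cases occur with $C=\mathbb R$ and $\mu=0$. In the order (a1) to (a6), take for $(f,g)$ the pairs

$$(x^2,-1),\quad(x^2,x^2),\quad(-x,x),\quad(-x^2,x^2),\quad(x^2,-x^2),\quad(x,x^2).$$

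We next recover three further results of [2]. Part (a) below is the characterization of strong duality in Theorem 3.11 there, part (b) is the S-lemma (Theorem 3.4), and part (c) is the relaxed Dines theorem (Theorem 3.3).

**Corollary 3.5.** *Let $f,g$ be quadratic, $C=\{x:Hx=d\}$ and $\mu$ finite.*

(a) *Strong duality holds if and only if either $S_f^-=\emptyset$, or $S_f^-\ne\emptyset$ and $s<0$. In that case the solution set of (2) is $\{\lambda\ge0:\ \bar s\le-1/\lambda\le\bar r\}$.*

(b) *If $g(\bar x)<0$ for some $\bar x\in C$, then strong duality holds. If moreover $f\ge0$ on $K$, then $f+\lambda g\ge0$ on $C$ for some $\lambda\ge0$.*

(c) *The set $\operatorname{cone}(F(C)-\rho(1,0)+\mathbb R^2_{++})$ is convex for every real $\rho\le\mu$.*

*Proof.* (a): Since $\nu\le\mu$, strong duality holds with dual solution $\lambda$ exactly when $(1,\lambda)$ is a multiplier. As $\lambda$ runs over $\mathbb R_+$, the number $-1/\lambda$ runs over $[-\infty,0)$. This set meets the nonempty interval $[\bar s,\bar r]$ if and only if $\bar s<0$. Now apply (6).

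(b): Here $\bar s\le\bar r<0$, so (a) gives $\lambda\ge0$ with $f+\lambda g\ge\mu$ on $C$. If $f\ge0$ on $K$, then $\mu\ge0$.

(c): The derivation of (7) used the definition of $\mu$ only through $C\neq\emptyset$ and (3), and (3) remains true for $h=f-\rho$. Thus $\operatorname{cone}_+(F(C)-\rho(1,0)+\mathbb R^2_{++})$ is the intersection of at most two open half-planes bounded by lines through the origin. Such a set stays convex when the origin is added. □

**Remark 3.6.** Neither matrices nor the dimension played any role. Theorem 3.3 and Corollary 3.5 hold, with the same proofs, when $C$ is an affine subset of any real vector space, $f$ and $g$ are polynomials of degree at most two along each line of $C$, and $\mu$ is finite.

**Remark 3.7.** Whole lines are essential in Lemma 3.1, as an example from [5, Section 4] shows. On $[-2,2]$, the polynomials $p(t)=2-t-t^2$ and $q(t)=2+t-t^2$ are never both negative. Yet $p=p+q=-4$ at $t=2$, and $q=p+q=-4$ at $t=-2$.

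## References

[1] L. L. Dines, On the mapping of quadratic forms, *Bull. Amer. Math. Soc.*, **47** (1941), 494–498.

[2] F. Flores-Bazán, G. Cárcamo, A geometric characterization of strong duality in nonconvex quadratic programming with linear and nonconvex quadratic constraints, *Math. Program.*, **145** (2014), 263–290. Results are numbered as in CI²MA preprint 2013-13.

[3] F. Flores-Bazán, Fernando Flores-Bazán, C. Vera, A complete characterization of strong duality in nonconvex optimization with a single constraint, *J. Global Optim.*, **53** (2012), 185–201.

[4] F. Flores-Bazán, F. Opazo, Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality, *Minimax Theory Appl.*, **1** (2016), 257–290. See also arXiv:1508.01612.

[5] N. Q. Huy, N. H. Hung, T. V. Nghi, H. N. Tuan, N. V. Tuyen, Hidden convexity of quadratic systems and its application to quadratic programming, arXiv:2601.13511 (2026).

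[6] V. Jeyakumar, G. M. Lee, G. Y. Li, Alternative theorems for quadratic inequality systems and global quadratic optimization, *SIAM J. Optim.*, **20** (2009), 983–1001.

[7] H.-Q. Nguyen, R.-L. Sheu, Geometric properties for level sets of quadratic functions, *J. Global Optim.*, **73** (2019), 349–369.

[8] H.-Q. Nguyen, R.-L. Sheu, Arrangement of level sets of quadratic constraints and its relation to nonconvex quadratic optimization problems, arXiv:2012.10299 (2020).

[9] I. Pólik, T. Terlaky, A survey of the S-lemma, *SIAM Review*, **49** (2007), 371–418.

[10] H. Tuy, H. D. Tuan, Generalized S-lemma and strong duality in nonconvex quadratic programming, *J. Global Optim.*, **56** (2013), 1045–1072.

[11] V. A. Yakubovich, S-procedure in nonlinear control theory, *Vestnik Leningrad. Univ.*, **1** (1971), 62–77 (in Russian).

[12] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Program.*, **47** (1990), 53–63.
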